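# Asymptotically Tight Bounds, under SETH, for the Global Analysis of Quadratic Programs of Low Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic program with $m$ inequalities in $\mu$ variables can be analysed globally by visiting $O(m/\mu)^{\mu/2}$ faces. We prove that, under the Strong Exponential Time Hypothesis, the constant $1/2$ cannot be replaced by $1/2-\varepsilon$, even when the minimand is a linear form minus the square of another. For each $\varepsilon>0$ this holds for every sufficiently large fixed $\mu$, and for every sufficiently large fixed integer ratio $m/\mu$. For programs with $m$ nonnegative variables, $\mu$ equations and a Hessian of bounded rank, we give a procedure with the same leading exponent and prove the same lower bound.

## 1. Introduction

Consider the quadratic program with rational data

$$\text{minimize: }\ \tfrac12x^TDx+c^Tx\qquad\text{subject to: }\ Ax\le b. \tag{1}$$

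A *global analysis* of (1) finds that it is infeasible, or finds a global minimizer, or finds a feasible halfline on which the minimand tends to $-\infty$. Eaves [8] and Perold [20] gave finite procedures for this task. Perold's method eliminates the concave variables by enumerating extreme points, and he notes that it is practical only when there are few variables.

In this paper we ask how many steps are necessary, and whether it helps to have few concave variables. For approximation it helps greatly [23]. We therefore study the mildest nonconvex case,

$$\text{minimize: }\ Y(x)-X(x)^2\quad\text{over a polytope},\qquad X,\ Y\text{ linear forms}. \tag{2}$$

Let $1\le\mu\le m$. A program is in *inequality form* if it has $m$ inequalities in $\mu$ variables. It is in *equation form* if it has $m$ nonnegative variables and $\mu$ equations. Let $L$ be its encoding length and $r$ the rank of its Hessian.

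**1.1 Theorem:** A global analysis can be carried out in time $(88m/\mu)^{\mu/2}L^{O(1)}$ in inequality form, and in time $(22m/\mu)^{(\mu+3r+3)/2}L^{O(1)}$ in equation form.

The first bound is the familiar cost of enumerating faces. For small $r$ and large $m/\mu$, the second is roughly the square root of the worst-case number of extreme points.

Our main result is that both exponents are asymptotically best possible, already for (2). It assumes the Strong Exponential Time Hypothesis (SETH) [10]: for every $\varepsilon>0$ there is a $w$ such that $w$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\varepsilon)N})$.

**1.2 Theorem:** Assume SETH. For every $\varepsilon>0$ there is a $C$ such that, in either form, no algorithm decides whether the minimum in (2) is at most $0$

(i) in time $O(m^{(1/2-\varepsilon)\mu})$, for any fixed $\mu\ge C$, even when the coefficients are integers of $O(\log m)$ bits; or

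(ii) in time $t^{(1/2-\varepsilon)\mu}L^{O(1)}$ on programs with $m=t\mu$, for any fixed integer $t\ge C$.

Thus in inequality form a single concave variable forces the same leading exponent as an arbitrary Hessian. The theorem says nothing about small $\mu$ or small $m/\mu$.

**1.3 Corollary:** Under SETH, the same lower bounds hold for

(a) deciding whether a quadratic form of rank at most three, with at most two negative eigenvalues, is unbounded below on a polyhedral cone;

(b) minimizing a product of two positive linear forms over a polytope;

(c) maximizing a sum of two squares of linear forms over a polytope.

Without any hypothesis, these problems and (2) are W[1]-hard in the parameter $\mu$.

Pardalos and Vavasis [19] proved (2) NP-hard, and Matsui [16] did the same for (b). See [25] for NP-hardness over a simplex with one negative eigenvalue and unrestricted rank. Knauer, König and Werner [12] proved W[1]-hardness in the dimension for maximizing the Euclidean norm, where every variable is concave. With one negative eigenvalue, question (a) reduces to two convex programs [7].

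The classical methods for low rank are parametric [13]. The deformed products of Amenta and Ziegler [2] have plane shadows with $\Theta(m^{\lfloor\mu/2\rfloor})$ vertices, which makes those methods slow. Bach, Disser, Huiberts and Mosis [3] place such a shadow on a parabola to defeat the active-set method. These are bounds for particular methods. We know of no earlier result that excludes even time $g(\mu)L^{O(1)}$ for (2).

We also use a deformed product of polygons over a parabola. To reach the exponent $\mu/2$, each polygon must make a choice and perform a multiplication with only two variables, and a single square must force all the polygons to their vertices. The new device for this is identity (5) below, in which the polygons deform one another in both directions.

The arithmetic part packs many Boolean operations into one multiplication. This idea is due to Williams [24] and Chen [6]. We implement it with codes from number fields [14]. To our knowledge, number fields were first used in this way to reach constant dimension by Saha, Xu and Ye [21]. We prove the version that we need.

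## 2. Notation

Let $\underline{k}$ denote $\{1,\dots,k\}$. Logarithms are to base 2, algorithms are deterministic, and time is counted in bit operations. We take $D$ to be symmetric.

Let $F\subset\mathbb R$ be a totally real number field of degree $\nu$, with ring of integers $\mathcal O$. Its $\nu$ embeddings $\sigma$ make $\mathcal O$ a lattice in $\mathbb R^\nu$. For an integer $\theta\ge1$ put

$$\|x\|_\theta=\frac1\nu\sum_\sigma|\sigma(x)|^{1/\theta}.$$

This function is subadditive. By $|x|$ we mean the absolute value of the real number $x$.

The symbol ☒ marks the end of a proof.

## 3. Preliminary Results

We use the following known results. The first follows from the Upper Bound Theorem [17] and from [9].

**3.1 Lemma:** Let a polyhedron of dimension at most $d$ be given by $m'$ inequalities and any number of equations, where $1\le d\le 2m'$. Its number of nonempty faces is at most

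$$2^{d+1}\sum_{i\le d/2}\binom{m'+1}{i}\le 2\left(\frac{8e(m'+1)}{d}\right)^{d/2},$$

and they can be listed in polynomial time per face.

**3.2 Lemma** [10, 11]: For all $w$ and $\varepsilon>0$ there is a $\Delta$ with the following property. In time $2^{\varepsilon N}N^{O(1)}$, a $w$-CNF formula on $N$ variables can be written as a disjunction of at most $2^{\varepsilon N}$ $w$-CNF formulas on the same variables, in each of which every variable occurs at most $\Delta$ times.

**3.3 Lemma:** There is an even integer $\rho$ such that for every prime $\ell$ there are totally real fields $\mathbb Q=F_0\subset F_1\subset\cdots$, where $F_j$ has degree $2^j$, discriminant at most $\rho^{2^j}$, and at least $2^{j-1}$ prime ideals above $\ell$.

This is the Golod–Shafarevich theorem with prescribed splitting (see [22]). Let $F_1$ be real quadratic, and let $S$ be the set of its one or two primes above $\ell$. The maximal everywhere unramified 2-extension of $F_1$ in which $S$ splits completely is infinite if the $S$-class group has 2-rank at least $2+2\sqrt{|S|+3}$. By genus theory this holds for every $\ell$ once eleven primes ramify in $F_1$.

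**3.4 Lemma** [4, 5]: Let $F$ be totally real, of degree $\nu$ and discriminant at most $\rho^\nu$. The nonzero vectors of $\mathcal O$ have length at least $\sqrt\nu$, and the covering radius of $\mathcal O$ is at most $\rho\sqrt\nu/2$. In particular, $\mathcal O$ is generated by vectors of length at most $\rho\sqrt\nu$.

**3.5 Lemma:** (i) A closest vector in a rational lattice of rank $\nu$ can be found in time $2^{O(\nu)}$ times a polynomial in the input length [18].

(ii) Given an order in a number field and the factorization of its discriminant, the ring of integers can be found in polynomial time. The primes above $\ell$ can then be found in time polynomial in $\ell$ and the input length [15].

## 4. The Procedure

We prove Theorem 1.1. In equation form, first eliminate the equations. This gives a program (1) with $\operatorname{rank}A\ge m-\mu$ and $\operatorname{rank}D\le r$. In either form we may assume that the constraint set $P$ is nonempty and that the minimand is not constant.

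**4.1:** Let the rows of $\Pi$ be a basis for the span of $c^T$ and the rows of $D$. Their number $s$ satisfies $1\le s\le r+1$, and the minimand equals $f(\Pi x)$ for a quadratic $f$. Put

$$P_R=\{x\in P:\ |(\Pi x)_i|\le R,\ i\in\underline s\}=\{x:A'x\le b'(R)\},\qquad Q_R=\Pi P_R.$$

Here $A'$ has $m+2s$ rows, and $Q_R$ is a polytope.

**4.2:** For a set $J$ of rows let $E_J(R)=\Pi\{x:A'_Jx=b'_J(R)\}$. Call $J$ a *candidate* at $R$ if $E_J(R)$ is nonempty, $f$ is strictly convex on it, and the minimizer $z_J(R)$ of $f$ on it lies in $Q_R$.

The direction space of $E_J(R)$ does not depend on $R$, and the remaining conditions are linear. Hence $J$ is a candidate on an interval, on which $z_J$ is affine, and all endpoints and coefficients have polynomial length. We can therefore write down $R_0=2^{L^{O(1)}}$ such that $P_{R_0}\neq\emptyset$ and neither the set of candidates nor the order of their values $f(z_J(R))$ changes on $[R_0,\infty)$.

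**4.3:** Let $G$ be a face of $Q_R$ of least dimension that contains a minimizer of $f$ on $Q_R$. That minimizer is relatively interior to $G$, so $f$ is stationary there and convex on the affine hull of $G$. The convexity is strict, since otherwise $f$ would be constant on a line leading to a smaller face.

Let $G'$ be the preimage of $G$ in $P_R$, and let $J$ be the set of rows tight on all of $G'$. Then $E_J(R)$ is the affine hull of $G$. So $J$ is a candidate and $z_J(R)$ is optimal.

**4.4:** It suffices to list, at $R=R_0$, a family of faces of $P_R$ that includes $G'$. Their tight rows, and whether these form candidates, are found by linear programming.

In inequality form we list all faces. Since $m+2s+1\le4m$, Lemma 3.1 gives the stated bound.

In equation form we list instead the faces of the cone

$$W=\{u\ge0:\ A'^Tu\in\operatorname{range}\Pi^T\}.$$

The face $G'$ is the optimal set of a linear program $\max\{\lambda^T\Pi x:x\in P_R\}$. An optimal dual solution $u$ lies in $W$. By complementary slackness, $G'$ is obtained from $P_R$ by making the rows in the support of $u$ tight. That support is determined by the smallest face of $W$ containing $u$. Now

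$$\dim W\le(m+2s)-\operatorname{rank}A'+s\le\mu+3s,\qquad\frac{m+2s+1}{\mu+3s}\le\frac m\mu,$$

so Lemma 3.1 again gives the stated bound.

**4.5:** Let $J$ be the best candidate found. Then $f(z_J(R))=\min_{Q_R}f$ for all $R\ge R_0$, and this is a nonincreasing polynomial in $R$. If it is constant, $z_J(R_0)$ minimizes $f$ on $\Pi P$. Otherwise $f\to-\infty$ on the halfline $\{z_J(R):R\ge R_0\}$ of $\Pi P$. Linear programming lifts the point or the halfline to $P$. ☒

## 5. The Construction

A *cascade* with $k$ stages consists of nonempty finite sets $V_1,\dots,V_k\subset\mathbb Q$, rationals $K_{ij}$ $(i<j)$, $t_i$, $\tau$ and $\delta\in(0,1]$, and an integer $H\ge1$, such that

- every $t_i$ and every element of every $V_i$ has absolute value at most $H$;
- distinct elements of any one $V_i$ differ by at least $1/H$;
- $\sum_{j>i}|K_{ij}|\le1/(32H^3)$ for every $i$.

For $a\in V_1\times\dots\times V_k$ define, starting from $i=k$,

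$$z_i=a_i\Big(a_i+\sum_{j>i}K_{ij}z_j\Big),\qquad T(a)=\sum_it_iz_i. \tag{3}$$

The *miss* of the cascade is $\min_a|T(a)-\tau|$.

**5.1 Proposition:** Given a cascade with all $|V_i|\le M$, where $M\ge2$, one can construct in polynomial time

- a program (2) with $2k$ variables and at most $k(2M+4)+2$ inequalities, and
- a program (2) with $2k+2$ equations and at most $2kM+2$ nonnegative variables.

In both, $Y-X^2\ge0$ on the constraint set. The value $0$ is attained if the miss is at most $\delta$, and is not attained if the miss exceeds $3\delta$.

The proof occupies the rest of this section.

**5.2: The identity.** Let $\Lambda=\lceil128kH^4/\delta\rceil$. In variables $\xi_i,\zeta_i$ $(i\in\underline k)$ put

$$X=\sum_i\Lambda^i\xi_i,\qquad Y=\sum_i\Lambda^{2i}\zeta_i,$$

$$p_i=1+\sum_{j<i}\Lambda^{2(j-i)}K_{ji}\xi_j,\qquad q_i=2\sum_{j<i}\Lambda^{j-i}\xi_j+\sum_{j>i}K_{ij}\zeta_j. \tag{4}$$

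Then

$$Y-X^2=\sum_i\Lambda^{2i}G_i,\qquad\text{where }G_i=p_i\zeta_i-\xi_i^2-q_i\xi_i. \tag{5}$$

Indeed, with $\Sigma=\sum_{i<j}\Lambda^{2i}K_{ij}\xi_i\zeta_j$ we have

$$\sum_i\Lambda^{2i}p_i\zeta_i=Y+\Sigma,\qquad\sum_i\Lambda^{2i}(\xi_i^2+q_i\xi_i)=X^2+\Sigma.$$

The last sum in $q_i$ will carry out the computation (3). It creates the form $\Sigma$, which may have large rank, and the small correction in $p_i$ cancels $\Sigma$ exactly.

**5.3: Estimates.** Let $\mathcal B$ be the box $|\xi_i|\le2H$, $|\zeta_i|\le2H^2$. Put

$$\omega=\frac{8H}{\Lambda}\le\frac{\delta}{16kH^3},\qquad\gamma=\frac1{5H}.$$

On $\mathcal B$, summing geometric series shows that $p_i-1$ and the first term of $q_i$ are at most $\omega$ in absolute value. The second term of $q_i$ is at most $1/(16H)$ in absolute value. Hence

$$\tfrac{15}{16}\le p_i\le\tfrac{17}{16},\qquad|q_i|\le\frac1{8H}\le\gamma p_i. \tag{6}$$

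For a choice $a$, consider the linear system

$$\xi_i=a_ip_i,\qquad\zeta_i=a_i^2p_i+a_iq_i\qquad(i\in\underline k). \tag{7}$$

Its $i$-th pair of equations implies $G_i=0$. By (6), the right-hand sides map $\mathcal B$ into itself, so (7) has a solution in $\mathcal B$. Every solution in $\mathcal B$ satisfies

$$\Big|\zeta_i-a_i\Big(a_i+\sum_{j>i}K_{ij}\zeta_j\Big)\Big|\le2H^2\omega.$$

Since $|a_i|\sum_j|K_{ij}|\le1/32$, comparison with (3) gives $\max_i|\zeta_i-z_i|\le3H^2\omega$. Therefore

$$\Big|\sum_it_i\zeta_i-T(a)\Big|\le3kH^3\omega\le\delta. \tag{8}$$

In each form we now give linear constraints with the following property.

> $(*)$ At every feasible point, $(\xi,\zeta)\in\mathcal B$ and all $G_i\ge0$. The vectors $(\xi,\zeta)$ of the feasible points with all $G_i=0$ are exactly the solutions in $\mathcal B$ of the systems (7).

**5.4: Inequality form.** Impose $(\xi,\zeta)\in\mathcal B$ and $p_i\min V_i\le\xi_i\le p_i\max V_i$. For each ordered pair $(a,a')$ of neighbouring elements of $V_i$, impose also

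$$\zeta_i\ge a^2p_i+aq_i+\big(2a+\tfrac34(a'-a)\big)(\xi_i-ap_i). \tag{9}$$

If $V_i=\{a\}$, impose (9) with $a'=a$. In that case $\xi_i=ap_i$ and $G_i=p_i(\zeta_i-a^2p_i-aq_i)$, as required.

Suppose $|V_i|\ge2$, and drop the index $i$. By homogeneity and (6), we may take $p=1$ and $|q|\le\gamma$. The right side of (9) exceeds $\xi^2+q\xi$ by

$$(\xi-a)(a^*-\xi),\qquad\text{where }a^*=a+\tfrac34(a'-a)-q.$$

As $|q|<|a'-a|/4$, the point $a^*$ lies strictly between $(a+a')/2$ and $a'$. So for $\xi$ strictly between two neighbours, one of their two inequalities forces $G>0$.

For $\xi\in V$ all the excesses are at most zero, and one is zero. Thus the inequalities (9) say exactly that $G\ge0$, with equality when (7) holds at this stage. This proves $(*)$.

**5.5: Equation form.** For each $i$, take a variable $u_g\ge0$ for every pair $g=(a_g,e_g)\in V_i\times\{-\gamma,\gamma\}$. Define

$$\xi_i=\sum_gu_ga_g,\qquad\zeta_i=\sum_gu_ga_g(a_g+e_g),$$

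and impose the two equations

$$\sum_gu_g=p_i,\qquad\sum_gu_ge_g=q_i.$$

Since $p_i$ involves only the $\xi_j$ with $j<i$, induction on $i$ gives $p_i\le17/16$ and $(\xi,\zeta)\in\mathcal B$. In particular the constraint set is bounded. Expanding, we get

$$G_i=\sum_{\{g,g'\}}u_gu_{g'}(a_g-a_{g'})(a_g-a_{g'}+e_g-e_{g'}).$$

As $2\gamma<1/H$, the coefficient of $u_gu_{g'}$ is positive when $a_g\ne a_{g'}$, and it is zero otherwise. So $G_i\ge0$, with equality exactly when only one element $a_i$ of $V_i$ is used. In that case (7) holds at this stage.

Conversely, a solution of (7) in $\mathcal B$ is realized by $u_{(a_i,\pm\gamma)}=(p_i\pm q_i/\gamma)/2$, which is nonnegative by (6). This proves $(*)$.

**5.6: The test.** In both forms add the two inequalities $|\sum_it_i\zeta_i-\tau|\le2\delta$, with slack variables in equation form. The proposition now follows from (5), $(*)$ and (8). ☒

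## 6. The Reduction

Fix $w$ and $\Delta$, and put $h=w\Delta$. Implied constants in this section may depend on them.

**6.1 Proposition:** Let $k>h$ and $\beta\ge1$ be integers. Let $\Phi$ be a $w$-CNF formula with at most $(k-h)\beta$ variables, each occurring at most $\Delta$ times. In time $k^{O(\beta)}$ one can list cascades with $k$ stages and $|V_i|\le2^\beta$ such that

- if $\Phi$ is satisfiable, some listed cascade has miss at most $\delta$;
- otherwise every listed cascade has miss greater than $3\delta$.

The data have numerators and a common denominator of $O(\beta\log k)$ bits.

The proof occupies the rest of this section. We may assume that no clause is empty or contains a variable twice.

**6.2: Listing small integers.** Let $F$ be as in Lemma 3.4, with $\mathcal O$ given by a multiplication table of length $\nu^{O(1)}$. Let $U\ge1$ be an integer. We claim that in time $(2U)^{O(\theta\nu)}$ one can compute a set $\mathcal L(\theta,U)$ with

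$$\{x\in\mathcal O:\|x\|_\theta\le U\}\subseteq\mathcal L(\theta,U)\subseteq\{x\in\mathcal O:\|x\|_\theta\le2U\}.$$

Suppose $\|x\|_\theta\le U$, and let $y_\sigma$ be an integer nearest to $4\sigma(x)$. Then $|y_\sigma|\le8|\sigma(x)|$, so the integers $n_\sigma=\lceil|y_\sigma|^{1/\theta}\rceil$ have sum at most $9U\nu$. There are at most $(10eU)^\nu$ such vectors $n$. By the arithmetic-geometric mean inequality, each arises from at most

$$\prod_\sigma2(n_\sigma+1)^\theta\le\big(2(10U)^\theta\big)^\nu$$

vectors $y$.

The point $x$ is within $\sqrt\nu/8$ of $y/4$, and every other lattice point is at distance at least $7\sqrt\nu/8$. So Lemma 3.5(i), applied to a rational approximation of the lattice with polynomially many bits, recovers $x$ from $y$. We try all $y$ and filter the results by evaluating $\|x\|_\theta$ approximately. This proves the claim.

**6.3: Finding a field.** Choose a prime $\ell$ with $k<\ell\le2k$, and a power of two $\nu$ with $2h\beta\le\nu<4h\beta$. We find a field $F$ as in Lemma 3.4, of degree $\nu$, with at least $h\beta$ primes above $\ell$.

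Consider a step $F_j\subset F_{j+1}$ in Lemma 3.3. By Lemma 3.4, some integer $x\in F_{j+1}\setminus F_j$ has length at most $\rho\sqrt{2^{j+1}}$. Let $x'$ be its conjugate over $F_j$ and put $\alpha=(x-x')^2$. Then $\alpha$ is an integer of $F_j$ with $\|\alpha\|_1\le4\rho^2$, and $F_{j+1}=F_j(\sqrt\alpha)$.

We therefore start from $\mathbb Q$ and repeatedly adjoin, in all possible ways, the square root of a totally positive nonsquare $\alpha\in\mathcal L(1,4\rho^2)$. We discard the fields that violate the discriminant bound. In all, $2^{O(1+2+4+\dots+\nu)}=2^{O(\nu)}$ fields are examined.

Each order $\mathcal O[\sqrt\alpha]$ has discriminant $2^{O(\nu)}$, which we factor by trial division. Lemma 3.5(ii) gives the ring of integers, and an LLL-reduced basis for the trace form keeps its multiplication table of length $\nu^{O(1)}$. By Lemma 3.3, one of the fields of degree $\nu$ has enough primes above $\ell$. The search takes time $k^{O(\beta)}$.

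Fix $h\beta$ of these primes and call them *lanes*. For each set $I$ of lanes choose a *digit* $d(I)\in\mathcal L(1,\ell\rho/2)$ that is congruent to $1$ modulo the lanes in $I$, and to $0$ modulo the other lanes. It exists by the Chinese remainder theorem, because $\ell\mathcal O$ has covering radius at most $\ell\rho\sqrt\nu/2$. Take $d(\emptyset)=0$. Every digit has $\|d(I)\|_1\le\ell\rho$.

**6.4: Blocks and lanes.** Colour the variables greedily with $h$ colours, so that the variables of each clause have distinct colours. Cut the colour classes into blocks of at most $\beta$ variables. This takes at most $k$ blocks. Add empty blocks to make exactly $k$, and number the blocks in order of colour.

A block meets at most $\Delta\beta$ clauses, so a clause shares a block with fewer than $h\beta$ other clauses. Hence we can greedily assign a lane to each clause so that clauses on the same lane share no block.

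Identifying a set of clauses with the set of their lanes, define the following digits.

- For an assignment to block $i$, let $a_i$ be the digit of the clauses that have a false literal in block $i$. Let $V_i$ be the set of these digits.
- For $i<j$, let $\kappa_{ij}$ be the digit of the clauses in whose ordered list of blocks $j$ immediately follows $i$.
- For $g\in\underline w$, let $t_{ig}$ be the digit of the clauses that have $g$ literals and first block $i$.

With an indeterminate $\eta$, put

$$K_{ij}=\eta\kappa_{ij},\qquad t_i=\sum_g\eta^{w-g}t_{ig}.$$

For each truth assignment, (3) now gives a polynomial in $\mathcal O[\eta]$:

$$T=\sum_{g=1}^{w}\ \sum_{i_1<\dots<i_f}\eta^{w-g+f-1}\;t_{i_1g}\;a_{i_1}\kappa_{i_1i_2}a_{i_2}\cdots\kappa_{i_{f-1}i_f}a_{i_f}^2. \tag{10}$$

In a nonzero term the colours of $i_1,\dots,i_f$ increase strictly, so $f\le h$. Thus $T=\sum_{e<E}T_e\eta^e$ with $E=w+h$.

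**6.5: Reading the answer.** We claim that the assignment satisfies $\Phi$ if and only if $T_{w-1}$ vanishes modulo every lane.

Reduce (10) modulo a lane. The clauses on that lane use disjoint sets of blocks, so the surviving $\kappa_{ij}$ form disjoint paths, one for each clause. The coefficient of $\eta^{w-1}$ collects the terms with $f=g$. There is one such term for each clause on the lane. It equals $1$ if all literals of the clause are false, and $0$ otherwise.

So $T_{w-1}$ is congruent to the number of violated clauses on the lane. This number is at most $k<\ell$, and the claim follows.

**6.6: Counting the targets.** Put $\theta=2h+1$ and $U=wk^h\ell\rho$. Each $T_e$ is a sum of at most $wk^h$ products of at most $\theta$ digits. By Hölder's inequality, each such product $x$ has $\|x\|_\theta\le\ell\rho$. Hence $T_e\in\mathcal L:=\mathcal L(\theta,U)$. The digits also lie in $\mathcal L$.

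Call $\tau=\sum_{e<E}\tau_e\eta^e$ a *target* if all $\tau_e\in\mathcal L$ and $\tau_{w-1}$ vanishes modulo every lane. By 6.2, the targets can be listed in time $k^{O(\beta)}$. By 6.5, $\Phi$ is satisfiable exactly when $T$ equals a target for some assignment.

**6.7: Passing to rationals.** Put $Z=(8U)^{\theta\nu}=k^{O(\beta)}$. A nonzero difference $x$ of two elements of $\mathcal L$ has $\|x\|_\theta\le4U$, so $|x|\le Z$. By the arithmetic-geometric mean inequality, the product of its other $\nu-1$ conjugates is also at most $Z$ in absolute value. Its norm is a nonzero integer, and therefore

$$1/Z\le|x|\le Z. \tag{11}$$

Now set

$$H=4Z,\qquad\eta=H^{-6},\qquad\delta=\eta^E/5.$$

Suppose $T$ and a target are different polynomials, and let $e$ be the lowest degree in which they differ. By (11), their values differ by at least

$$\eta^e(1/Z-2Z\eta)\ge\eta^E=5\delta.$$

Round the digits and the values of the targets to multiples of $H^{-C'}$, leaving zeros unchanged. The sum (10) has at most $whk^h$ nonzero terms, each containing at most $\theta$ digits of absolute value at most $Z$. So for a large enough constant $C'$, every difference $T-\tau$ changes by at most $\delta$.

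By (11) and $H\ge32k$, the rounded data satisfy the three conditions on a cascade. We list one cascade for each target. Its miss is at most $\delta$ if some assignment produces that target, and at least $4\delta$ otherwise. ☒

## 7. The Lower Bounds

**7.1: Proof of Theorem 1.2.** We may assume $\varepsilon<1/2$. Choose $w$ so that $w$-SAT cannot be solved in time $O(2^{(1-\varepsilon)N})$. Apply Lemma 3.2 with $\varepsilon/2$, which fixes $\Delta$ and $h$.

Suppose $N\le(k-h)\beta$ and $\mu\in\{2k+4,2k+5\}$. Propositions 6.1 and 5.1 turn a formula on $N$ variables into $2^{\varepsilon N/2}k^{O(\beta)}$ programs (2), in time of the same order. The formula is satisfiable exactly when one of these programs has minimum at most $0$. We discard the infeasible ones by linear programming.

By adding dummy variables and repeating rows or columns, we may give each program the parameter $\mu$ and any prescribed $m\ge2\mu2^\beta$. After clearing denominators, the coefficients have $O(k\beta\log k)$ bits.

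(i) Fix $\mu$. Take $k=\lfloor\mu/2\rfloor-2$, $\beta=\lceil N/(k-h)\rceil$ and $m=2\mu2^\beta$. The coefficients have $O(\log m)$ bits. The supposed algorithm would solve $w$-SAT in time $2^{\chi N}N^{O(1)}$, where

$$\chi=\frac\varepsilon2+\frac{O(\log k)+(\frac12-\varepsilon)(2k+5)}{k-h}.$$

As $k\to\infty$ this tends to $1-3\varepsilon/2$. So $\chi<1-\varepsilon$ for all large $\mu$, a contradiction.

(ii) Fix $t$. Take $\beta=\lfloor\log(t/2)\rfloor$, $k=\lceil N/\beta\rceil+h$, $\mu=2k+4$ and $m=t\mu$. Now $k^{O(\beta)}$ is polynomial in $N$, and $t\le2^{\beta+2}$. The supposed algorithm would solve $w$-SAT in time $2^{\chi N}N^{O(1)}$ with

$$\chi=\frac\varepsilon2+(1-2\varepsilon)\frac{\beta+2}{\beta}.$$

This is less than $1-\varepsilon$ for all large $t$, again a contradiction. ☒

**7.2: Proof of Corollary 1.3.** Take a feasible program from Proposition 5.1, with integer data. Its minimand is concave, so the minimum is attained at an extreme point. By Cramer's rule, the minimum is either $0$ or at least some computable $\vartheta>0$. The length of $\vartheta$ is polynomial in $\mu$ and the length of a coefficient, and is $O(\log m)$ in case (i).

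Homogenize the constraints with a variable $x_0\ge0$. On the resulting cone $x_0Y-X^2\ge0$, and $x_0>0$ except at the origin.

(a) The form $x_0(Y-\vartheta x_0)-X^2$ has rank at most three and at most two negative eigenvalues. It is unbounded below on the cone exactly when the minimum of (2) is $0$.

(b) Replace $X$ and $Y$ by $X+Bx_0$ and $Y+2BX+B^2x_0$. This preserves $x_0Y-X^2$. If $B$ exceeds $|X|$ on the polytope, both new forms are positive on the cone away from the origin. On the section $X=1$, the minimum of $x_0Y$ is $1$ exactly when the minimum of (2) is $0$.

(c) On the section $x_0+Y=1$ we have

$$(x_0-Y)^2+(2X)^2=1-4(x_0Y-X^2).$$

Its maximum is $1$ exactly when the minimum of (2) is $0$.

Each transformation adds at most one variable, one inequality and one equation. The padding in 7.1 absorbs these.

For W[1]-hardness we start from the W[1]-hard problem $k$-SUM [1]: choose one number from each of $k$ sets of integers in $[1,B]$ so that the sum is a given integer $\tau$. Let $V_i$ consist of the square roots of the numbers in the $i$-th set, rounded to within $1/(20kB)$. Take $K_{ij}=0$, $t_i=1$, $H=4B$ and $\delta=1/5$. The miss is at most $3/20$ if a solution exists, and at least $17/20$ otherwise. Proposition 5.1 and the transformations above give programs with $\mu\le2k+3$. ☒
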